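\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Maximum Entropy of a Sum over an Alphabet with Gaps]
{On the Maximum Entropy of a Sum of Independent Random Variables over an Alphabet with Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $S_n$ be a sum of $n$ independent random variables with values in a fixed set $A$ of at least three integers, where $\min A=0$, $\max A=r$, and $\gcd A=1$. For $A=\{0,1,\ldots,r\}$, Kova\v{c}evi\'c conjectured, and proved when $r=2$, that $H(S_n)$ can be maximized with all summands but one uniform on $\{0,r\}$. We show that for large $n$ this description fails on every other alphabet. The maximum entropy falls short of $\frac12\ln(\pi e r^2n/2)$ by $(K_A+o(1))/n$ if some sum of independent $A$-valued variables is uniform modulo $r$, and by $(\ln n+O(1))/(2\rho_An)$ otherwise; both constants are given by variational formulas. The second case covers all but finitely many alphabets of each size, and in it at least a constant times $\ln n$ summands of any maximizer use letters other than $0$ and $r$. For three-letter alphabets and sufficiently large $n$ we also find the form of the maximizers. If $r=3$, about $1.06\ln n$ summands use the middle letter. If $r\ge4$, all the summands have exactly the same distribution.
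\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Shepp and Olkin \cite{SO} and Mateev \cite{Mateev}, a sum of independent binary random variables has the largest entropy when every summand is uniform. Much more is now known in the binary case \cite{Harremoes,Yu,HJ}. For the alphabet $\{0,1,\ldots,r\}$, Kova\v{c}evi\'c \cite{K21} obtained a lower bound on the maximum entropy from a construction in which $n-1$ summands are uniform on $\{0,r\}$, while one exceptional summand spreads the sum over the residue classes modulo $r$. He proved it optimal for $n=2$, conjectured that it is always optimal, and later settled the case of $\{0,1,2\}$ \cite{K26}. The same pattern appears in Ordentlich's theorem on symmetric variables in an interval \cite{Ordentlich}. All these results concern alphabets without gaps.

In this paper we ask how far the pattern extends to other finite sets of integers. We determine the asymptotics of the maximum entropy for every such set (Theorem~\ref{thm:main}). Depending on an arithmetic property of the alphabet, either boundedly many exceptional summands come within $O(1/n)$ of the maximum, or at least logarithmically many are needed. We then describe the maximizers, for large $n$, over all the three-letter integer alphabets not covered by \cite{K26} (Theorem~\ref{thm:three}). It turns out that, up to affine maps, $\{0,1,2\}$ and $\{0,1,3\}$ are the only ones for which the optimal summands are not identically distributed. Finally, we compute the loss caused by using identically distributed summands over $\{0,1,\ldots,r\}$ (Theorem~\ref{thm:iid}). Throughout, the alphabet is fixed and $n$ is large. The conjecture of \cite{K21} for $r\ge3$ is not decided here.

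The asymptotics of the entropy of a sum of independent copies of a \emph{fixed} lattice variable are well understood \cite{Takano,Knessl,GK}; see \cite{BCG} for densities. Those results do not apply to our problem, because the optimal distributions depend on $n$ and nearly all of them approach a distribution on the sublattice $r\mathbb{Z}$. Local probabilities of such sums have Edgeworth expansions with oscillating terms, as was shown by Dolgopyat and Hafouta \cite{DH}. Lemma~\ref{lem:local}(a) is a version of their expansion with a relative error term, which we prove by the classical method of exponential tilting \cite{Petrov}. The idea of separating the entropy of the residue modulo $r$ is taken from \cite{K21}, and that of equalizing two summands at a time goes back to \cite{Hoeffding,SO}.

\subsection*{Notation and auxiliary facts}

Entropy is measured in nats. The alphabet $A\subset\mathbb{Z}$ is finite, with $|A|\ge3$, $\min A=0$, $\max A=r$, and $\gcd A=1$; the last three conditions can be arranged by an affine map. Letters other than $0$ and $r$ are called \emph{interior}, and the uniform distribution on $\{0,r\}$ is called the \emph{coin}. The variables $X_1,\ldots,X_n$ are independent, with distributions $P_1,\ldots,P_n$ on $A$, and $S_n=\sum_iX_i$. A \emph{maximizer} is a family $(P_1,\ldots,P_n)$ that maximizes $H(S_n)$. We put
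\[
 L=\ln n,\qquad G_n=\tfrac12\ln\frac{\pi er^2n}{2},\qquad \Delta_n=G_n-\max_{P_1,\ldots,P_n}H(S_n).
\]
The positive constants $c,C$, and the implied constants, depend only on $A$ and on the implied constants in the hypotheses.

Let $t_k=2\pi k/r$ and $\omega=e^{2\pi\ii/r}$. The \emph{frequency} $k$ is read modulo $r$. For a distribution $P$ on $A$, let $\widehat P(k)=\sum_xP(x)\omega^{kx}$, let $p(P)$ be the total mass of the interior letters, and let $r/2+d(P)$ be the mean. The relative loss of variance with respect to the coin is
\begin{equation}\label{eq:delta}
 \delta(P)=1-\frac{4\Var P}{r^2}=\frac4{r^2}\Big(\sum_xP(x)\,x(r-x)+d(P)^2\Big)\asymp p(P)+d(P)^2 .
\end{equation}
We write $p_i=p(P_i)$, $d_i=d(P_i)$, and $D=\sum_i\delta(P_i)$. The sum $S_n$ has mean $m$ and variance $\sigma^2=r^2(n-D)/4$. We shall also use
\begin{align}
 \alpha_k&=\E\,\omega^{kS_n}=\prod_i\widehat P_i(k),\nonumber\\
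 \label{eq:beta}
 \beta_k&=\E\big[(S_n-m)\omega^{kS_n}\big]=\sum_i\E\big[(X_i-\E X_i)(\omega^{kX_i}-1)\big]\prod_{j\ne i}\widehat P_j(k).
\end{align}
The $i$th expectation in the last sum is $O(p_i)$.

\begin{lemma}\label{lem:gibbs}
For all $P_1,\ldots,P_n$,
\[
 G_n-H(S_n)\ge\frac D{2n}+\ln r-H(S_n\bmod r)-O(e^{-cn}),
\]
and $\ln r-H(S_n\bmod r)\ge\frac12\max_{k\ne0}|\alpha_k|^2$.
\end{lemma}

\begin{proof}
Let $\gamma_0$ be the normal density with mean $m$ and variance $r^2n/4$, and put $q(x)=r\gamma_0(x)\,\mathbb{P}(S_n\equiv x\bmod r)$. Poisson summation over each residue class gives $\sum_{x\in\mathbb{Z}}q(x)=1+O(e^{-cn})$. The first claim is now Gibbs' inequality $H(S_n)\le-\E\ln q(S_n)+\ln\sum_xq(x)$. The second follows from Pinsker's inequality, since $|\alpha_k|$ is at most the $\ell^1$ distance between the distribution of $S_n\bmod r$ and the uniform one.
\end{proof}

\section{The results}

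Let $B$ be the set of frequencies $k\ne0$ for which the convex hull of $\{\omega^{kx}:x\in A\}$ does not contain $0$. These are the nonzero frequencies at which $\widehat P$ cannot vanish. We call $A$ \emph{balanced} if $B=\emptyset$. Equivalently, some sum of independent $A$-valued variables is uniform modulo $r$. Put $g_k(P)=-\ln|\widehat P(k)|^2$. As $p(P)\to0$,
\begin{equation}\label{eq:gk}
 g_k(P)=4\sum_xP(x)\sin^2\frac{\pi kx}r+O\big(p(P)^2\big).
\end{equation}
For $k\in B$ the function $g_k$ is continuous and bounded, so $g_k(P)\le Cp(P)$. If $B\neq\emptyset$, define
\begin{equation}\label{eq:rho}
 \rho_A=\min_{y}\ \sup_{P:\,\delta(P)>0}\ \frac{\sum_{k\in B}y_k\,g_k(P)}{\delta(P)},
\end{equation}
where $y$ ranges over the probability vectors on $B$. This number is finite by \eqref{eq:delta}. It is positive because $\gcd A=1$, so that $g_k(P)>0$ for all $k\in B$ when $P$ has full support.

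\begin{theorem}\label{thm:main}
Fix $A$ and let $n\to\infty$.

\noindent{\rm(a)} If $A$ is balanced, then
\begin{equation}\label{eq:KA}
 n\Delta_n\to K_A:=\inf\Big\{\frac\ell2-\frac2{r^2}\,\E\Var(T\mid T\bmod r)\Big\}\in(0,\infty).
\end{equation}
The infimum is over all $\ell\ge1$ and all sums $T$ of $\ell$ independent $A$-valued variables such that $T$ is uniform modulo $r$.

\noindent{\rm(b)} If $A$ is not balanced, then
\begin{equation}\label{eq:log}
 n\Delta_n=\frac{\ln n}{2\rho_A}+O(1),
\end{equation}
and every maximizer has $\sum_ip_i\asymp\ln n$. In particular, at least $c\ln n$ of its summands take interior values with positive probability.
\end{theorem}

The following consequences show the limits of the construction in \cite{K21}.
\begin{itemize}
\item If all summands but one are supported on $\{0,r\}$, then $S_n\bmod r$ takes at most $|A|-1$ values. By Lemma~\ref{lem:gibbs}, and since $\Delta_n\to0$, the entropy is then below the maximum by at least $\ln\frac r{|A|-1}-o(1)$. For large $n$, one exceptional summand can therefore be optimal only if $A=\{0,1,\ldots,r\}$.
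\item If $A$ is not balanced and all but $\ell$ summands are supported on $\{0,r\}$, then $|\alpha_k|^2\ge e^{-C\ell}$ for $k\in B$. The entropy is then below the maximum by at least $\frac12e^{-C\ell}-O(L/n)$, so no fixed $\ell$ is even asymptotically optimal.
\item The alphabets $\{0,1,\ldots,r\}$ are balanced, and so is $\{0,1,2,4\}$. However, only finitely many alphabets of each size are balanced. Indeed, by Dirichlet's approximation theorem there is an integer $1\le k\le4^{|A|-2}$ such that every $kx/r$, $x\in A$, is at distance less than $1/4$ from $\mathbb{Z}$. If $r>4^{|A|-2}$, then $k\in B$.
\end{itemize}

The proofs rest on a local expansion, for which we need some notation. Let $f=P_1*\cdots*P_n$. For $x\in\mathbb{Z}$ put $u=(x-m)/\sigma$ and $\gamma(x)=e^{-u^2/2}/(\sigma\sqrt{2\pi})$. Let $\He_j(u)=\E(u+\ii Z)^j$, with $Z$ standard normal, be the Hermite polynomials. For functions of the form
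\[
 F(x)=\sum_{k=0}^{r-1}\sum_{j=0}^{16}c_{k,j}\,\omega^{-kx}\He_j(u)
\]
define $\langle F,\widetilde F\rangle=\sum_{k,j}j!\,c_{k,j}\overline{\widetilde c_{k,j}}$ and $\|F\|^2=\langle F,F\rangle$. When $\sigma^2\asymp n$, Poisson summation and the orthogonality of the Hermite polynomials give
\begin{equation}\label{eq:orth}
 \sum_{|u|\le L}\gamma\,F\,\overline{\widetilde F}=\langle F,\widetilde F\rangle+O\big(e^{-cL^2}\|F\|\|\widetilde F\|\big).
\end{equation}
Also $|F(x)|\le C\|F\|(1+|u|)^{16}$, and every fixed power of $1+|u|$ has a bounded sum against $\gamma$.

For a finitely supported function $\nu$ on $\mathbb{Z}$, let $M_\nu(z)=\sum_x\nu(x)e^{zx}$. A \emph{modification} of $f$ is a convolution $h$ obtained by replacing at most two of the factors $P_i$ by real functions on $A$ bounded in absolute value by $1$. We allow $h=f$. Near $z=0$, define
\[
 \Phi(z)=M_f(z)e^{-mz-\sigma^2z^2/2},\qquad V_k^h(z)=\frac{M_h(z+\ii t_k)}{M_f(z)},
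\]
write $\Phi(z)V_k^h(z)=\sum_{j\ge0}w^h_{k,j}(\sigma z)^j$, and put
\[
 F^h(x)=\sum_{k=0}^{r-1}\sum_{j=0}^8w^h_{k,j}\,\omega^{-kx}\He_j(u),\qquad \eps=F^f-1 .
\]
These functions are real, because $w^h_{-k,j}=\overline{w^h_{k,j}}$. Since $\Phi(z)=1+O(z^3)$ as $z\to0$, we have $w^f_{k,0}=\alpha_k$ and $w^f_{k,1}=\beta_k/\sigma$.

\begin{lemma}\label{lem:local}
Suppose that $D=O(L)$.

\noindent{\rm(a)} For every modification $h$ of $f$, uniformly in $|u|\le L$,
\[
 h(x)=\gamma(x)\big(F^h(x)+O(n^{-2})\big).
\]
{\rm(b)} If also $\alpha_k=O(L/\sqrt n)$ for all $k\ne0$, then
\begin{equation}\label{eq:expansion}
 n\big(G_n-H(S_n)\big)=\frac D2+\frac n2\sum_{k\ne0}|\alpha_k|^2+\frac2{r^2}\sum_{k\ne0}|\beta_k|^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
(a) Choose $z_0>0$ so that $|M_P(z)-1|\le\frac12$ for $|z|\le z_0$ and all distributions $P$ on $A$. In this disc, $\ln\Phi(z)=\kappa z^3/6+O(n|z|^4)$, where $\kappa$ is the third central moment of $S_n$. Each $P_i$ is within $O(p_i+|d_i|)$ of the coin, whose third central moment is zero. Hence
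\[
 \kappa=O\Big(L+\big(n\textstyle\sum_id_i^2\big)^{1/2}\Big)=O(\sqrt{nL}),
\]
and $\Phi$ is bounded on $|z|\le n^{-1/4}$. Write $\Phi(z)=1+\sum_{j\ge3}\varphi_j(\sigma z)^j$. The bound on $\kappa$ for $j=3$, and Cauchy's estimate for $j\ge4$, give
\begin{equation}\label{eq:phi}
 \varphi_j=O\Big(n^{-1}\big(1+\textstyle\sum_id_i^2\big)^{1/2}\Big),\qquad 3\le j\le8 .
\end{equation}
Next, since $\omega^{kx}=1$ for $x\in\{0,r\}$, for $|z|\le z_0$ we have
\begin{equation}\label{eq:R}
 \frac{M_{P_i}(z+\ii t_k)}{M_{P_i}(z)}=1+\sum_{0<x<r}\frac{P_i(x)(\omega^{kx}-1)e^{zx}}{M_{P_i}(z)}=\widehat P_i(k)+O(p_i|z|).
\end{equation}
As $\sum_ip_i=O(L)$, every $V_k^h$ is bounded on $|z|\le1/L$. If $|V_k^h|\le b$ on that disc, then \eqref{eq:phi} and Cauchy's estimate yield
\begin{equation}\label{eq:w}
 w^h_{k,0}=O(b),\qquad w^h_{k,1}=O(bL/\sqrt n),\qquad w^h_{k,j}=O(bL^2/n)\quad(2\le j\le8).
\end{equation}
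Moreover, $\Phi V_k^h$ is bounded on $|z|\le n^{-1/4}$. On $|z|\le2L/\sigma$ it therefore differs from its Taylor polynomial of degree $8$ by $O((Ln^{-1/4})^9)=O(n^{-2})$.

Let $\lambda=u/\sigma$. Fourier inversion gives
\[
 h(x)=\frac1{2\pi}\sum_{k=0}^{r-1}\omega^{-kx}\int_{-\pi/r}^{\pi/r}M_h(\lambda+\ii s+\ii t_k)\,e^{-(\lambda+\ii s)x}\,ds .
\]
All but $O(L)$ of the $P_i$ give mass at least $1/4$ to both $0$ and $r$. For these, $|M_{P_i}(\lambda+\ii s+\ii t_k)|\le M_{P_i}(\lambda)e^{-cs^2}$ on the range of integration, and for the others the same bound holds with $c=0$. Since $M_f(\lambda)e^{-\lambda x}=\Phi(\lambda)e^{-u^2/2}$, the range $|s|>L/\sigma$ contributes $O(e^{-u^2/2-cL^2})$. For $|s|\le L/\sigma$ the integrand equals
\[
 (\Phi V_k^h)(\lambda+\ii s)\,e^{-u^2/2-\sigma^2s^2/2}.
\]
Replace $\Phi V_k^h$ by its Taylor polynomial and extend the integral to $\mathbb{R}$. The total error is $O(n^{-2}\gamma(x))$, and the definition of $\He_j$ gives (a).

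(b) By Hoeffding's inequality, $\sum_{|u|>L}f=O(e^{-cL^2})$. The support of $f$ has at most $rn+1$ points, on which $|\ln\gamma|=O(n)$ and $f|\ln f|\le\sqrt f$. Thus
\begin{equation}\label{eq:tail}
 \sum_{|u|>L}f\,|\ln(f/\gamma)|=O(e^{-cL^2}).
\end{equation}
By \eqref{eq:w}, we have $\beta_k=O(L)$ and
\[
 \|\eps\|^2=\sum_{k\ne0}\big(|\alpha_k|^2+|\beta_k|^2/\sigma^2\big)+O(L^4/n^2)=O(L^2/n).
\]
Hence $\eps=o(1)$ uniformly on $|u|\le L$, and there (a) gives
\[
 f\ln(f/\gamma)=f-\gamma+\gamma\cdot\big(\eps^2/2+O(|\eps|^3+n^{-2})\big).
\]
Summing, and using \eqref{eq:orth} and \eqref{eq:tail}, we obtain
\[
 \tfrac12\ln(2\pi e\sigma^2)-H(S_n)=\sum_xf\ln(f/\gamma)=\tfrac12\|\eps\|^2+O(L^3n^{-3/2}).
\]
It remains to note that $G_n-\frac12\ln(2\pi e\sigma^2)=D/(2n)+O(L^2/n^2)$ and $n/\sigma^2=4/r^2+O(L/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $T$ be admissible in \eqref{eq:KA}, and let $D$ and $\beta_k$ refer to its summands. Parseval's identity on $\mathbb{Z}/r\mathbb{Z}$ gives $\sum_{k\ne0}|\beta_k|^2=\Var\E(T\mid T\bmod r)$. The quantity minimized in \eqref{eq:KA} is therefore
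\begin{equation}\label{eq:cost}
 \frac D2+\frac2{r^2}\sum_{k\ne0}|\beta_k|^2 .
\end{equation}
It is bounded away from zero, since $\sum_ip_i\ge\mathbb{P}(T\not\equiv0\bmod r)\ge\frac12$. Adding coins to $T$ changes none of $D$, $\alpha_k$, $\beta_k$, and $\alpha_k=0$ for $k\ne0$. So \eqref{eq:expansion} gives $\limsup n\Delta_n\le K_A$.

Conversely, take maximizers along a subsequence that realizes $\liminf n\Delta_n$. By Lemma~\ref{lem:gibbs}, they have $D=O(1)$ and $\alpha_k=O(n^{-1/2})$ for $k\ne0$. Only boundedly many of the $P_i$ have $p_i>1/4$. After reordering and passing to a further subsequence, their number is constant and each of them converges. The other factors satisfy $|\widehat P_i(k)|\ge1-2p_i\ge e^{-4p_i}$, so their product is bounded away from zero. Hence, for each $k\ne0$, one of the limit distributions has $\widehat P(k)=0$. Replacing the convergent distributions by their limits thus produces an admissible $T$ with $\ell=n$. By \eqref{eq:beta}, this changes \eqref{eq:cost} by $o(1)$. Now \eqref{eq:expansion} gives $\liminf n\Delta_n\ge K_A$.

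(b) For the optimal $y$ in \eqref{eq:rho} we have $-\sum_{k\in B}y_k\ln|\alpha_k|^2\le\rho_AD$. So $|\alpha_k|^2\ge e^{-\rho_AD}$ for some $k\in B$, and Lemma~\ref{lem:gibbs} gives
\[
 n\big(G_n-H(S_n)\big)\ge\frac D2+\frac n2e^{-\rho_AD}-o(1)\ge\frac{\ln(\rho_An)+1}{2\rho_A}-o(1).
\]

For the opposite bound, let $\mathcal V\subset\mathbb{R}^B$ be the closure of the bounded set of vectors $v(P)=(g_k(P)/\delta(P))_{k\in B}$. We claim that for each fixed $v\in\mathcal V$ and each $b\ge0$ with $b=O(L)$, there is a family of $O(\sqrt n)$ distributions such that
\begin{equation}\label{eq:block}
 \sum_i\delta(P_i)\le b+O(1),\qquad \sum_ig_k(P_i)\ge bv_k-O(1)\quad(k\in B).
\end{equation}
If $v=v(P)$, take $\lceil b/\delta(P)\rceil$ copies of $P$. Otherwise, by compactness, $v=\lim_jv(P^{(j)})$ with $\delta(P^{(j)})\to0$. We may assume that $P^{(j)}(x)/\delta(P^{(j)})$ has a limit $\nu(x)$ for every interior $x$. By \eqref{eq:delta} and \eqref{eq:gk},
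\[
 \frac4{r^2}\sum_x\nu(x)\,x(r-x)\le1,\qquad v_k=4\sum_x\nu(x)\sin^2\frac{\pi kx}r .
\]
In this case take $N=\lceil\sqrt n\rceil$ copies of the distribution with mean $r/2$ and interior masses $b\nu(x)/N$. The same two formulas then give \eqref{eq:block}.

By the minimax theorem, some finite convex combination $\sum_js_jv^{(j)}$ of points of $\mathcal V$ has all its coordinates at least $\rho_A$. For each $j$ take the family \eqref{eq:block} with $v=v^{(j)}$ and $b=s_jL/\rho_A$. For each nonzero $k\notin B$ add two distributions with $\widehat P(k)=0$, and let the remaining summands be coins. Then $D\le L/\rho_A+O(1)$. For nonzero $k\notin B$ we have $\alpha_k=\beta_k=0$ by \eqref{eq:beta}. For $k\in B$ we have $|\alpha_k|^2=O(1/n)$, and $\beta_k=O(L|\alpha_k|)$ because the $|\widehat P_i(k)|$ are bounded below. Thus \eqref{eq:expansion} completes the proof of \eqref{eq:log}.

Finally, by \eqref{eq:log} and Lemma~\ref{lem:gibbs}, every maximizer satisfies
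\begin{equation}\label{eq:apriori}
 D=O(L),\qquad |\alpha_k|^2=O(L/n)\quad(k\ne0).
\end{equation}
The first bound gives $\sum_ip_i=O(L)$. The second, together with $g_k(P_i)\le Cp_i$ for $k\in B$, gives $\sum_ip_i\ge cL$.
\end{proof}

The proof describes a trade-off. Interior letters reduce the variance of the sum, but they are needed to damp the coefficients $\alpha_k$. Theorem~\ref{thm:main} does not say how the interior mass should be divided among the summands, and we now answer this for three-letter alphabets.

Let $A=\{0,a,r\}$ with $\gcd(a,r)=1$ and $r\ge3$, and define
\[
 g(p)=-\ln\Big(1-4\sin^2\frac\pi r\cdot p(1-p)\Big),\qquad \theta=\sup_{0<p\le1}\frac{g(p)}p,\qquad \rho=\frac{\theta r^2}{4a(r-a)} .
\]
If $r\ge4$, then $4\sin^2(\pi/r)\le2$, so $1-2p+2p^2\le e^{-g(p)}\le1$. It follows that $g'(p)=g'(0)(1-2p)e^{g(p)}\le g'(0)(1-2p^2)$, and hence
\begin{equation}\label{eq:g4}
 \theta=4\sin^2(\pi/r),\qquad \theta p-g(p)\ge\tfrac23\theta p^3\qquad(r\ge4).
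\end{equation}
If $r=3$, then $g''(p)=3\big(1-6p(1-p)\big)e^{2g(p)}$. The function $pg'-g$ vanishes at $0$, first increases and then decreases on $[0,\frac12]$, and is negative on $[\frac12,1]$. So $g(p)/p$ has a unique maximum point $p_*\in(0,\frac12)$, and $g''(p_*)<0$. Consequently,
\begin{equation}\label{eq:g3}
 \theta>g'(0)=3,\qquad \theta p-g(p)\ge c\min\{p,(p-p_*)^2\}\qquad(r=3).
\end{equation}
Numerically, $p_*\approx0.286$, $\theta\approx3.316$, and $1/g(p_*)\approx1.06$.

\begin{theorem}\label{thm:three}
Let $A=\{0,a,r\}$, where $0<a<r$, $\gcd(a,r)=1$, and $r\ge3$. Then
\begin{equation}\label{eq:three}
 \max_{P_1,\ldots,P_n}H(S_n)=G_n-\frac{\ln(2\rho n)+1+o(1)}{2\rho n}.
\end{equation}
Moreover, for all $n\ge n_0(A)$, every maximizer has the following form.

\noindent{\rm(a)} If $r\ge4$, then $P_1=\cdots=P_n$. The common distribution has mean $r/2+o(n^{-1/2})$ and gives the letter $a$ probability $(\ln(2\rho n)+o(1))/(\theta n)$.

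\noindent{\rm(b)} If $r=3$, then $(\ln n)/g(p_*)+o(\sqrt{\ln n})$ of the summands take the value $a$ with probability $p_*+o(1)$, and all the others are supported on $\{0,3\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the maximum value.}
Let $k_1a\equiv1\pmod r$, and call the two frequencies $\pm k_1$ \emph{principal}. Write $\alpha=\alpha_{k_1}$, $\beta=\beta_{k_1}$, and $t=t_{k_1}$. We have $\widehat P_i(k_1)=1+p_i(\omega-1)$, so $|\widehat P_i(k_1)|^2=e^{-g(p_i)}\ge\frac14$. In particular, $A$ is not balanced.

Other nonzero frequencies $k$ exist only when $r\ge4$. For them, $\sin^2(\pi ka/r)\ge\sin^2(2\pi/r)\ge2\sin^2(\pi/r)$, and so
\[
 |\widehat P_i(k)|^2\le1-8\sin^2(\pi/r)\,p_i(1-p_i)\le|\widehat P_i(k_1)|^4 .
\]
Suppose that $D=O(L)$. By \eqref{eq:R}, for every modification $h$ and for $|z|\le1/L$,
\begin{equation}\label{eq:V}
 V^h_{\pm k_1}(z)=O(|\alpha|),\qquad V_k^h(z)=O(|\alpha|^2)\quad(k\ne0,\pm k_1).
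\end{equation}
Suppose also that $\alpha=O(L/\sqrt n)$. Then \eqref{eq:V} and \eqref{eq:w} show that all the $\beta_k$, and the non-principal $\alpha_k$, contribute $o(1)$ to \eqref{eq:expansion}. Put $y=n|\alpha|^2$, so that $\sum_ig(p_i)=L-\ln y$. Since $\delta(P_i)=\theta p_i/\rho+4d_i^2/r^2$, we get
\begin{equation}\label{eq:Omega}
\begin{gathered}
 n\big(G_n-H(S_n)\big)=\Omega+\frac{L-\ln y}{2\rho}+y+o(1),\\
 \Omega=\sum_i\Big(\frac{\theta p_i-g(p_i)}{2\rho}+\frac{2d_i^2}{r^2}\Big)\ge0 .
\end{gathered}
\end{equation}
The function $y-(\ln y)/(2\rho)$ has its unique minimum at $y=1/(2\rho)$.

We can achieve $\Omega\to0$ and $y\to1/(2\rho)$ with all $d_i=0$. For $r\ge4$, take all $p_i=\ln(2\rho n)/(\theta n)$. For $r=3$, take $N=\lfloor\ln(2\rho n)/g(p_*)\rfloor$ summands with the value $p=p_*+O(1/L)$ that solves $Ng(p)=\ln(2\rho n)$, and $n-N$ coins. On the other hand, \eqref{eq:Omega} applies to maximizers by \eqref{eq:apriori}. This proves \eqref{eq:three}, and shows that along any sequence of maximizers
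\begin{equation}\label{eq:stable}
 \Omega\to0,\qquad n|\alpha|^2\to\frac1{2\rho},\qquad \sum_ig(p_i)=\ln(2\rho n)+o(1).
\end{equation}

\emph{Step 2: the effect of a perturbation.}
Call $f=P_1*\cdots*P_n$ \emph{regular} if $D=O(L)$, $\sum_id_i^2=O(1)$, and $|\alpha|^2\asymp1/n$. For regular $f$ write $\eps=\eps_1+\eps_2$, where $\eps_1$ consists of the terms with principal frequencies. By \eqref{eq:phi}, \eqref{eq:w} and \eqref{eq:V},
\[
 \|\eps_1\|=O(n^{-1/2}),\qquad \|\eps_2\|=O(n^{-1}).
\]
For $|u|\le L$ we therefore have $\ln(f/\gamma)=\eps-\eps_1^2/2+O\big(n^{-3/2}(1+|u|)^{24}\big)$.

Let $h$ be a modification of $f$ with $\sum_xh(x)=0$ and $|h|\le n^3f$, and put $Q(h)=-\sum_xh(x)\ln f(x)$, the sum being over the support of $f$. Write $\ln f=\ln\gamma+\ln(f/\gamma)$, and apply \eqref{eq:tail}, Lemma~\ref{lem:local}(a) and \eqref{eq:orth}. This gives
\begin{equation}\label{eq:Q}
 Q(h)=\sum_x\frac{h(x)(x-m)^2}{2\sigma^2}-\Big\langle F^h,\eps-\frac{\eps_1^2}2\Big\rangle+O\big(\|F^h\|n^{-3/2}+n^{-2}\big).
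\end{equation}

We shall perturb in the two directions
\[
 \xi=\mathbf 1_a-\Big(1-\frac ar\Big)\mathbf 1_0-\frac ar\mathbf 1_r,\qquad \zeta=\frac{\mathbf 1_r-\mathbf 1_0}r,
\]
where $\mathbf 1_x$ is the unit mass at $x$. Both have total mass $0$, and their first moments are $0$ and $1$, respectively. Every distribution $P$ on $A$ equals the coin plus $p(P)\xi+d(P)\zeta$. Note that $M_\xi$ has a double zero at $0$, that $M_\xi(\ii t)=\omega-1$, and that $M_\zeta(z+\ii t_k)=(e^{rz}-1)/r$ for every $k$.

\emph{Step 3: proof of} (a).
Consider a maximizer. By \eqref{eq:g4} and \eqref{eq:stable}, the $p_i$ and $d_i$ are uniformly $o(1)$, and
\[
 \sum_id_i^2\to0,\qquad \Lambda:=\sum_ip_i=\frac{\ln(2\rho n)+o(1)}\theta .
\]
It remains to show that the $P_i$ coincide. Suppose that they do not. We may then assume that $p_1$ is the largest of the $p_i$, so that $p_1\ge1/n$, and that $P_2\ne P_1$. Put
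\[
 \bar P=\tfrac12(P_1+P_2),\qquad \tfrac12(P_1-P_2)=\eta\xi+\tau\zeta,\qquad R=P_3*\cdots*P_n .
\]
In the rest of this step, all the notation refers to the averaged family, whose convolution $f=\bar P*\bar P*R$ is regular. Averaging does not change $\Lambda$. Let $h_1=\xi*\xi*R$, $h_2=\xi*\zeta*R$, and $h_3=\zeta*\zeta*R$. Since $\bar P\ge1/(2n)$ on $A$, we have $|h_j|\le4n^2f$, so \eqref{eq:Q} applies to these three functions. The distribution of the original sum is $f-\eta^2h_1-2\eta\tau h_2-\tau^2h_3$. By Gibbs' inequality, its entropy is at most
\[
 H(f)-\big(\eta^2Q(h_1)+2\eta\tau Q(h_2)+\tau^2Q(h_3)\big).
\]
To reach a contradiction, it suffices to show that this quadratic form is positive definite for large $n$.

For $h\in\{h_1,h_2,h_3\}$, the function $V_0^h$ is bounded on $|z|\le z_0$ and vanishes at $0$ to order at least two. So the terms of $F^h$ with frequency $0$ have norm $O(1/n)$. For $h\in\{h_2,h_3\}$ and $k\ne0$, the factor $M_\zeta$ shows, as in \eqref{eq:V}, that $V_k^h(z)/z=O(n^{-1/2})$ on $|z|\le1/L$. Hence $\|F^{h_2}\|$ and $\|F^{h_3}\|$ are $O(1/n)$. The sums $\sum_xh_j(x)(x-m)^2$ equal $0$, $0$ and $2$ for $j=1,2,3$. Thus
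\[
 Q(h_2)=O(n^{-3/2}),\qquad Q(h_3)=\sigma^{-2}+O(n^{-3/2}),
\]
and positive definiteness will follow from
\begin{equation}\label{eq:goal}
 n^2Q(h_1)\to+\infty .
\end{equation}

Write $F^{h_1}=F_1+F_2$, where $F_1$ consists of the terms with principal frequencies. Then $\|F_1\|=O(n^{-1/2})$ and $\|F_2\|=O(1/n)$. The frequencies of $\eps_1^2$ are $0$ and $\pm2k_1$, and none of them is principal, because $r\ge4$. So \eqref{eq:Q} reduces to $Q(h_1)=-\langle F_1,\eps_1\rangle+O(n^{-2})$. Now $V^{h_1}_{k_1}=JV^f_{k_1}$, where
\[
 J(z)=\bigg(\frac{M_\xi(z+\ii t)}{M_{\bar P}(z+\ii t)}\bigg)^2,\qquad J(0)=\frac{(\omega-1)^2}{(1+\bar p(\omega-1))^2},\qquad \bar p=p(\bar P)=o(1).
\]
By \eqref{eq:w}, the terms of degree $j\ge2$ contribute $O(L^4/n^3)$ to $\langle F_1,\eps_1\rangle$. Keeping the degrees $0$ and $1$, we find
\begin{equation}\label{eq:Q1}
 Q(h_1)=-2\Big(|\alpha|^2+\frac{|\beta|^2}{\sigma^2}\Big)\Re J(0)-\frac2{\sigma^2}\Re\big(J'(0)\,\alpha\bar\beta\big)+O(n^{-2}).
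\end{equation}

If $r\ge5$, then $\Re J(0)\to-4\sin^2(\pi/r)\cos(2\pi/r)<0$. The second term of \eqref{eq:Q1} is $O(L/n^2)$, so $Q(h_1)\ge c/n$ and \eqref{eq:goal} holds.

If $r=4$, this limit is zero and the second term is needed. After the reflection $x\mapsto4-x$ we may assume that $a=1$, so $k_1=1$ and $\omega=\ii$. The first term of \eqref{eq:Q1} is non-negative, since
\[
 \Re J(0)=-\frac{4\bar p(1-\bar p)}{|1-\bar p+\ii\bar p|^4}\le0 .
\]
At $z=0$, the function $M_\xi(z+\ii t)=\ii e^z-\frac34-\frac14e^{4z}$ has logarithmic derivative $1$, while $M_{\bar P}(z+\ii t)$ has logarithmic derivative $2+o(1)$. As $J(0)=-2\ii+o(1)$, it follows that $J'(0)=4\ii+o(1)$. Furthermore, \eqref{eq:beta} gives
\[
 \frac\beta\alpha=\sum_i\frac{(1-\ii)\,p_i(1+d_i)}{1+(\ii-1)p_i}=(1-\ii+o(1))\Lambda .
\]
Therefore $\Re\big(J'(0)\alpha\bar\beta\big)=(-4+o(1))|\alpha|^2\Lambda$, and
\[
 Q(h_1)\ge(8+o(1))\frac{|\alpha|^2\Lambda}{\sigma^2}-O(n^{-2})\ge\frac{cL}{n^2}.
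\]
This proves \eqref{eq:goal} for $r=4$ as well, and (a) follows.

\emph{Step 4: proof of} (b).
By reflection we may assume that $A=\{0,1,3\}$, so that $\rho=9\theta/8$. For a maximizer, let $I=\{i:p_i>p_*/2\}$. By \eqref{eq:g3} and \eqref{eq:stable},
\[
 \sum_{i\notin I}p_i\to0,\qquad \sum_{i\in I}(p_i-p_*)^2\to0,\qquad \sum_id_i^2\to0 .
\]
The Cauchy--Schwarz inequality then gives $\sum_ig(p_i)=|I|g(p_*)+o(1+\sqrt{|I|})$. Hence $|I|=L/g(p_*)+o(\sqrt L)$ by \eqref{eq:stable}. It remains to show that $p_i=0$ for $i\notin I$.

Suppose that $i\notin I$ and $p_i>0$. Let $P^0=P_i-p_i\xi$, which is a distribution on $\{0,3\}$ close to the coin, and let $R$ be the convolution of the other $n-1$ distributions. The notation now refers to $f=P^0*R$, which is regular and has $n|\alpha|^2\to1/(2\rho)=4/(9\theta)$. The original sum has distribution $f+p_ih$, where $h=\xi*R$.

For distinct $j,l\in I$, all three masses of $P_j$ and of $P_l$ are bounded below. Since
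\[
 \{0,3\}+A+A=\{0,1,\ldots,7,9\}=A+A+A,
\]
we have $|\xi*P_j*P_l|\le C\,P^0*P_j*P_l$. Thus $|h|\le Cf$, and \eqref{eq:Q} applies. Here $\sum_xh(x)(x-m)^2=\sum_x\xi(x)x^2=-2$. Also $\|F^h\|=O(n^{-1/2})$, and \eqref{eq:w} gives
\[
 \langle F^h,\eps\rangle=2|\alpha|^2\Re(\omega-1)+o(1/n)=-3|\alpha|^2+o(1/n).
\]
Consequently, by \eqref{eq:g3},
\[
 nQ(h)=-\frac n{\sigma^2}+3n|\alpha|^2+o(1)\to\frac49\Big(\frac3\theta-1\Big)<0 .
\]
Gibbs' inequality now gives $H(f+p_ih)\le H(f)+p_iQ(h)<H(f)$ for large $n$, which contradicts maximality.
\end{proof}

We finish by returning to the alphabets of \cite{K21}. They are balanced, so $\Delta_n$ is of order $1/n$. In contrast with Theorem~\ref{thm:three}(a), requiring identical distributions over these alphabets increases the shortfall by a factor of order $\ln n$.

\begin{theorem}\label{thm:iid}
Let $A=\{0,1,\ldots,r\}$ with $r\ge2$ fixed, and put $c_k=(r\sin(\pi k/r))^{-2}$. As $n\to\infty$,
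\[
 n\Big(G_n-\max_{P_1=\cdots=P_n}H(S_n)\Big)=\sum_{k=1}^{r-1}\frac{c_k}2\Big(1+\ln\frac n{c_k}\Big)+o(1)=\frac{r^2-1}{6r^2}\ln n+O(1).
\]
\end{theorem}

\begin{proof}
Let all the summands have distribution $P$, and suppose that \eqref{eq:apriori} holds. Then $p(P)=O(L/n)$, and $\beta_k=O(L|\alpha_k|)=o(1)$ by \eqref{eq:beta}. By \eqref{eq:gk},
\[
 y_k:=-\ln|\alpha_k|^2=4n\sum_xP(x)\sin^2\frac{\pi kx}r+o(1).
\]
Parseval's identity for the indicator of $x$ consecutive residues reads
\[
 \sum_{k=1}^{r-1}\frac{\sin^2(\pi kx/r)}{\sin^2(\pi k/r)}=x(r-x).
\]
Together with \eqref{eq:delta}, it turns \eqref{eq:expansion} into
\[
 n\big(G_n-H(S_n)\big)=\frac{2n\,d(P)^2}{r^2}+\frac12\sum_{k=1}^{r-1}\big(c_ky_k+ne^{-y_k}\big)+o(1).
\]
The main terms are smallest when $d(P)=0$ and $y_k=\ln(n/c_k)$, and they then have the stated value. By Fourier inversion, these values of $y_k$ are attained up to $o(1)$ by the distribution with mean $r/2$ and interior masses
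\[
 P(x)=-\frac1{2rn}\sum_{k=1}^{r-1}\ln\frac n{c_k}\cdot\cos(t_kx)=\frac{L+O(1)}{2rn}>0 .
\]
This distribution satisfies \eqref{eq:apriori} and has $G_n-H(S_n)=O(L/n)$. By Lemma~\ref{lem:gibbs}, the optimal $P$ then satisfies \eqref{eq:apriori} too, which proves the first equality. The second follows from $\sum_{k=1}^{r-1}\sin^{-2}(\pi k/r)=(r^2-1)/3$.
\end{proof}

\end{document}
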